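# The Strength of Clique Projection Cuts for the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrêa, Delle Donne, Koch, and Marenco generate cuts for the stable set polytope by projecting $r$ cliques and lifting a clique inequality back, with either a basic or a strengthened procedure. We study how well the set of all such cuts approximates the polytope of an $n$-vertex graph. If the graph has a triangle, then four projections yield every rank facet and an approximation ratio of $1+\ln n$. If every vertex has an adjacent twin, which can always be arranged by duplicating vertices, then fewer than $n/2$ projections give the ratio $13$. On such graphs the rank inequalities can be off by a factor $\Omega(\log n)$. For graphs with twins and the strengthened procedure, the worst ratio is $\Theta(\log(2n/r))$ for all $4\le r\le n$. It becomes polynomial in $n/r$ if the projected cliques must all be met by one stable set. These results concern the existence of cuts, not their efficient separation.

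## 1. Introduction

Consider a graph $G=(V,E)$ on $n$ vertices. Its stable set polytope $STAB(G)$ is the convex hull of the incidence vectors of its stable sets. For $U\subseteq V$, we write $\alpha(U)$ for the largest size of a stable subset of $U$, and $\alpha(G)=\alpha(V)$. Many classical facets of $STAB(G)$, such as those of cliques, odd holes, and webs, are *rank inequalities* $\sum_{v\in U}x_v\le\alpha(U)$.

One line of research on cutting planes treats these families one at a time. Another looks for a single mechanism that produces cuts of any shape. It goes back to the clique projection of Lovász and Plummer [10], which Mannino and Sassano [11] specialized to edges. Rossi and Smriglio [15] turned edge projection into a separation heuristic for rank inequalities, later studied by Rebennack et al. [14]. Corrêa, Delle Donne, Koch, and Marenco [3] combined clique projection with the lifting lemma of Xavier and Campêlo [18]. Their two procedures produce both rank and non-rank inequalities, and are meant to unify the known families.

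The evidence in [3] consists of experiments and of sufficient conditions for a cut to define a facet. It leaves open whether the procedures reach all rank facets, how much the non-rank cuts add, and how many projections are needed.

We measure a relaxation, in the manner of Goemans [7], by the worst ratio between its optimum and the true optimum over nonnegative objectives. We know of no earlier bound of this kind for clique projection cuts. The closest results concern rank inequalities, whose ratio is at most $1+\ln n$ by the harmonic-sum argument familiar from set covering [9]. Work on the Hall ratio shows that their ratio is unbounded [1, 4] and can reach $(\log n)^{1-o(1)}$ [17]. Coniglio and Gualandi [2] optimize over those with a small right-hand side.

We prove the following, where the *depth* of a cut is the number of projections used.

- **Rank facets.** If $G$ has a triangle, then either procedure generates every rank facet at depth at most four. In an arbitrary graph, depth $r\ge4$ gives a ratio of at most $2(r-2)n^{1/(r-2)}$, and an exponent of order $1/r$ is unavoidable.
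- **A constant ratio.** If every vertex has an adjacent twin, then either procedure achieves the ratio $13$ at depth less than $\alpha(G)$. Thus duplicating the vertices before running a procedure gives the ratio $13$ for every graph.
- **The trade-off.** On graphs with twins, the worst ratio of the strengthened procedure at depth $r$ is $\Theta(\log(2n/r))$, for all $4\le r\le n$. If some stable set is required to meet all projected cliques, then the worst ratio lies between $\Omega((n/r)^{1/8})$ and $O(n/r)$.

We allow every sequence of cliques admitted in [3, Section 4], including non-maximal cliques. The heuristic implemented in [3] explores only some of these sequences, and lifting factors are NP-hard to compute, so we make no algorithmic claim. We do not settle whether a constant ratio holds without twins.

Section 2 recalls the procedures. Sections 3 and 4 construct rank and weighted cuts, respectively. Section 5 gives the lower bounds, with a probabilistic construction deferred to the appendix, and Section 6 concludes.

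## 2. Clique Projection Cuts and Their Closures

We identify sets with their incidence vectors and write $x(U)=\sum_{v\in U}x_v$. The largest weight of a stable set under $c$ is $\alpha(G,c)$. Neighborhoods $N(\cdot)$ and closed neighborhoods $N[\cdot]$ refer to $G$. A vertex is *universal* if it is adjacent to all other vertices. We put $\ln^+y=\max\{0,\ln y\}$.

**Definition 1 ([3, 10]).** Let $W$ be a clique of $G$ with $|W|\ge2$. The *projection* $G\mid W$ is obtained by joining all non-adjacent pairs $u,v$ such that $W\subseteq N(u)\cup N(v)$.

In particular, a vertex adjacent to all of $W$ becomes universal.

A *sequence of depth $r$* consists of distinct sets $W_1,\dots,W_r$ and a final set $W_{r+1}$. Here $G_0=G$, each $W_t$ is a clique of $G_{t-1}$, and $G_t=G_{t-1}\mid W_t$ for $t\le r$. Let $\mathcal F_t$ be the family of stable sets of $G$ that meet each of $W_1,\dots,W_t$ in exactly one vertex. We call the sequence *consistent* if $\mathcal F_r\neq\emptyset$.

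Both procedures start from $g_r(x)=x(W_{r+1})-1$ and compute, for $t=r,\dots,1$,
$$
\lambda_t=\max\{g_t(T)\mid T\in\mathcal D_{t-1},\ T\cap W_t=\emptyset\},\qquad
g_{t-1}(x)=g_t(x)+\lambda_t\,(x(W_t)-1),
$$
with $\max\emptyset=0$. In the *basic* procedure, $\mathcal D_t$ is the family of stable sets of $G_t$. In the *strengthened* procedure, $\mathcal D_t=\mathcal F_t$. The resulting *cut* is $g_0(x)\le0$, and its coefficients are integers.

**Lemma 1 ([3, Lemmas 4–6]).** *Every member of $\mathcal F_t$ is stable in $G_t$. In both procedures $g_t\le0$ on $\mathcal D_t$, so every cut is valid for $STAB(G)$.*

**Definition 2.** The *closure of depth $r$* is the set of all $x\ge0$ satisfying every cut of depth at most $r$. Its *ratio* $\rho_r(G)$ is the least $\rho$ such that $c^\top x\le\rho\,\alpha(G,c)$ for all $c\ge0$ and all $x$ in the closure. When only consistent sequences are allowed, we denote the ratio by $\hat\rho_r(G)$.

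A statement that names no procedure holds for each of the two. The cuts of depth zero are the clique inequalities, so $x\le1$ on every closure.

**Lemma 2.** *A cut of an induced subgraph $G[U]$ is a cut of $G$, obtained from the same sequence.*

*Proof.* If $W\subseteq U$, then $(G\mid W)[U]=G[U]\mid W$. The functions $g_t$ involve only the coordinates in $U$. The family $\mathcal D_t$ of $G[U]$ is contained in that of $G$, and consists of the traces on $U$ of the members of the latter. Hence the lifting factors agree. ∎

We need the harmonic bound in the following form.

**Lemma 3.** *Let $x\ge0$ satisfy all rank inequalities of $G$. Let $c\ge0$ and $\beta\ge\alpha(G,c)$, and let $k$ be a positive integer. Then*
$$
\sum_{v:\ c_v\le\beta/k}c_vx_v\le\beta\Bigl(1+\ln^+\frac{\alpha(G)}{k}\Bigr).
$$

*Proof.* Put $U_\theta=\{v\mid\theta<c_v\le\beta/k\}$. If $\alpha(U_\theta)\ge j\ge1$, then $\theta<\min\{\beta/j,\beta/k\}$. The sum therefore equals
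$$
\int_0^\infty x(U_\theta)\,d\theta\le\int_0^\infty\alpha(U_\theta)\,d\theta\le\sum_{j=1}^{\alpha(G)}\min\{\beta/j,\beta/k\},
$$
which is at most the stated bound. ∎

## 3. Generating Rank Inequalities

### 3.1. Graphs with a Triangle

Projecting a triangle and then its three edges makes any graph complete. No stable set meets all four cliques, but the cut obtained is valid. We show that it is essentially the ordinary lifting [12] of an arbitrary rank inequality over the triangle.

**Lemma 4.** *Let $Q=\{q_2,q_3,q_4\}$ be a triangle and let $\emptyset\ne A\subseteq V\setminus Q$. Put $\alpha_t=\alpha(A\setminus N(q_t))$ and $p_t=\max\{1,\alpha_t\}$. Then*
$$
W_1=Q,\qquad W_t=Q\setminus\{q_t\}\quad(t=2,3,4),\qquad W_5=A
$$
*is a sequence of depth four. Its cut is*
$$
x(A)+\sum_{t=2}^4\mu_tx_{q_t}\le\alpha(A),\qquad\text{where}\quad \alpha(A)-p_t\le\mu_t\le\alpha(A)-\alpha_t .
$$

*Proof.* The vertex $q_2$ is universal in $G_2$. Since $W_3=\{q_2,q_4\}$, every neighbor of $q_4$ is universal in $G_3$. Thus $W_4=\{q_2,q_3\}$ consists of universal vertices, $G_4$ is complete, and $A$ is a clique of $G_4$.

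On the stable sets containing $q_t$, we have $g_0(x)=x(A)-1-\lambda_t$. On those missing $Q$, the function $g_0$ is $x(A)$ minus a constant, and by the choice of $\lambda_1$ this constant is $\alpha(A)$. The cut therefore has the stated form with $\mu_t=\alpha(A)-1-\lambda_t$. It remains to show that $\alpha_t\le\lambda_t+1\le p_t$ for $t=2,3,4$.

The members of $\mathcal F_{t-1}$ that miss $W_t$ are exactly the stable sets containing $q_t$. On them $g_t(x)=x(A)-1$. Hence $\lambda_t+1=\alpha_t$ in the strengthened procedure.

In the basic procedure, these sets give $\lambda_t+1\ge\alpha_t$ by Lemma 1. The only other candidates in the definition of $\lambda_t$ are the stable sets $T$ of $G_{t-1}$ that miss $Q$, and we may assume $T\subseteq A$.

*The factor $\lambda_4$.* A stable set of $G_3$ is a singleton or avoids $N(q_4)$, so $|T|\le p_4$. Equality is attained by a singleton if $\alpha_4=0$, and by a maximum stable subset of $A\setminus N(q_4)$ otherwise. Thus $\lambda_4=p_4-1$.

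*The factor $\lambda_3$.* As $W_2=\{q_3,q_4\}$, a stable set of $G_2$ is a singleton, avoids $N(q_3)$, or avoids $N(q_4)$. Hence
$$
g_3(T)=|T|-p_4\le\max\{p_3,p_4\}-p_4\le p_3-1 .
$$
The set of size $p_4$ found above gives $\lambda_3\ge0$. Together with $\lambda_3\ge\alpha_3-1$, this yields $\lambda_3=p_3-1$.

*The factor $\lambda_2$.* Now $g_2(T)=|T|-p_3-p_4+1$, so we need $|T|+2\le p_2+p_3+p_4$. This is clear if $|T|\le1$ or if $T$ avoids some $N(q_t)$. Otherwise, since no two vertices of $T$ together dominate $Q$, each vertex of $T$ has at most one neighbor in $Q$. Then
$$
p_2+p_3+p_4\ge\sum_{t=2}^4|T\setminus N(q_t)|\ge2|T|\ge|T|+2 . \qquad ∎
$$

For example, let $G$ be a wheel whose rim has $2k+1$ vertices. Let $Q$ consist of the hub and a rim edge, and let $A=V\setminus Q$. The strengthened procedure returns the odd wheel inequality, with coefficient $k$ on the hub.

**Theorem 1.** *If $G$ has a triangle, then the closure of depth four satisfies every rank inequality. Consequently, every rank facet of $STAB(G)$ is defined by a cut of depth at most four, and $\rho_4(G)\le1+\ln\alpha(G)$.*

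*Proof.* Let $Q$ be a triangle and let $U\subseteq V$. We may assume $\alpha(U)\ge2$. Apply Lemma 4 to $A=U\setminus Q$, and note that all $\mu_t$ are nonnegative.

If $\alpha(U)=\alpha(A)+1$, then the rank inequality of $U$ follows from the cut and $x(Q)\le1$. Otherwise $\alpha(U)=\alpha(A)\ge2$. Every $q_t\in U$ then has $p_t\le\alpha(A)-1$, so $\mu_t\ge1$, and the cut alone implies the rank inequality.

The closure is a polyhedron containing the full-dimensional polytope $STAB(G)$. An inequality that is valid for the closure and defines a facet of $STAB(G)$ therefore defines a facet of the closure, and so is a positive multiple of one of its defining inequalities. The bound on the ratio is Lemma 3 with $k=1$. ∎

Thus depth four describes $STAB(G)$ completely when $G$ has a triangle and rank and nonnegativity inequalities suffice. By Edmonds' theorem [5], this includes every line graph with a triangle.

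### 3.2. Triangle-Free Graphs

Without a triangle, one must first be created by projecting edges of an odd cycle.

**Lemma 5.** *Let $C$ be an induced cycle of length $2k+1\ge5$, and let $\emptyset\ne A\subseteq V\setminus N[C]$. Then $x(A)\le\alpha(A)$ is a cut of depth $k+3$.*

*Proof.* By Lemma 2, we may assume $V=C\cup A$. Write $C=v_0v_1\cdots v_{2k}$ and take $W_t=\{v_{2t-1},v_{2t}\}$ for $1\le t<k$. The $t$-th projection joins $v_0$ to $v_{2t+1}$, so $Q=\{v_0,v_{2k-1},v_{2k}\}$ is a triangle of $G_{k-1}$. Continue with the sequence of Lemma 4.

Put $O=\{v_1,v_3,\dots,v_{2k-3}\}$ and $O'=\{v_2,v_4,\dots,v_{2k-2}\}$. Each of the sets
$$
O,\qquad O\cup\{v_{2k-1}\},\qquad O'\cup\{v_{2k}\},\qquad O'\cup\{v_0\}
$$
belongs to $\mathcal F_{k-1}$, and still does after adding any stable subset of $A$. By Lemma 1, the first $k-1$ projections add no edge with an end in $A$.

In the basic procedure, Lemma 4 applied to $G_{k-1}$ now gives $g_{k-1}(x)=x(A)-\alpha(A)$, because all $\alpha_t$ equal $\alpha(A)$. The strengthened procedure gives the same function. Indeed, its four maximizations range over the members of $\mathcal F_{k-1}$ with a prescribed trace on $Q$, and the displayed sets show that $x(A)$ reaches $\alpha(A)$ for each trace.

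Finally, for $t<k$, a maximum stable subset of $A$ together with $v_1,v_3,\dots,v_{2t-3}$ lies in $\mathcal F_{t-1}$ and misses $W_t$. So all remaining factors are zero. ∎

**Theorem 2.** *Let $r\ge4$. Every graph satisfies $\rho_r(G)\le2(r-2)n^{1/(r-2)}$. For each fixed $r$, there are arbitrarily large graphs with $\rho_r(G)\ge\frac12n^{1/(4r+7)}$.*

*Proof.* Put $p=r-2$, and note that $2pn^{1/p}\ge2p+\ln n$. Graphs with a triangle are covered by Theorem 1, so assume $G$ is triangle-free. Let $x$ be in the closure, let $c\ge0$, and put $\beta=\alpha(G,c)$.

Suppose first that a shortest odd cycle $C$ has length $2k+1\le2p-1$. The set $N[C]$ is a union of $2k+1$ neighborhoods, each of them stable. It thus contributes at most $(2k+1)\beta$ to $c^\top x$. By Lemmas 5 and 3, the other vertices contribute at most $(1+\ln n)\beta$.

Suppose next that there is no odd cycle of length at most $2p-1$. We use a standard ball-growing argument (compare [8]). Let $U$ have $j$ vertices, and let $B_i$ be the ball of radius $i$ around a vertex of $G[U]$. Some $i\le p-1$ satisfies $|B_{i+1}|\le j^{1/p}|B_i|$, and $B_i$ induces a bipartite graph. Take its larger color class, delete $B_{i+1}$, and repeat. This gives $\alpha(U)\ge\frac12j^{1-1/p}$. The $j$-th largest entry of $c$ is therefore at most $2\beta j^{1/p-1}$. Summing over $j$ yields $c^\top x\le2pn^{1/p}\beta$.

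For the lower bound, Erdős [6] showed that, for fixed $g$, there are arbitrarily large graphs with no cycle of length at most $g$ and with $\alpha(G)\le n^{1-1/(2g+1)}$. Take $g=2r+3$.

We claim that $G_t$ is triangle-free for all $t\le r$. By induction, $W_1,\dots,W_t$ are edges. A triangle of $G_t$ would already appear when projecting within the subgraph of $G$ induced by these sets and the triangle. That subgraph has at most $2r+3$ vertices, so it is bipartite. But projecting an edge preserves a bipartition, a contradiction.

Every cut is thus supported on at most $2r+2$ vertices, which induce a bipartite graph. So the point with all coordinates $\frac12$ lies in the closure, and the ratio is at least $n/(2\alpha(G))$. ∎

## 4. Generating Weighted Inequalities

Two distinct vertices are *twins* if they have the same closed neighborhood. A *twin graph* is a graph in which every vertex has a twin.

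The next construction rests on two observations. A universal vertex may be added to any later clique, which lets us choose its coefficient. A twin of a projected vertex then forces the lifting factor to take a prescribed value.

**Theorem 3.** *If $G$ is a twin graph and $r\ge\alpha(G)-1$, then $\hat\rho_r(G)\le13$.*

*Proof.* By Lemma 2, we may assume that $G$ is connected. We may also assume $\alpha:=\alpha(G)\ge2$, since complete graphs are handled by clique inequalities.

Let $x$ satisfy all consistent cuts of depth at most $r$, and let $c\ge0$ be nonzero. Raising each $c_v$ to the largest value among $v$ and its twins does not change $\alpha(G,c)$, so we assume that twins have equal weights. Scale $c$ so that $\beta:=\alpha(G,c)=\alpha/4$.

*Step 1: Rounding the weights.* Put $w_v=\max\{1,\lceil c_v\rceil\}$, and let $S$ be a stable set of maximum $w$-weight. Then
$$
\alpha\le w(S)\le\alpha+\beta=5\beta .
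$$
If $w_v>1$, then $w_v<2c_v$. Hence the vertices of $S$ with $w_v>1$ have total $w$-weight less than $2\beta=\alpha/2$. The number $\ell$ of vertices of $S$ with $w_v=1$ therefore exceeds $\alpha/2$. In particular, $\ell\ge2$, and $w_v\le\ell$ for every $v\in V$.

Order $S$ as $s_1,\dots,s_m$, with the $\ell$ vertices of weight one last. Let $s'_t$ be a twin of $s_t$. Since $G$ is connected and not complete, $s_1$ has a neighbor $z\ne s_1'$. Put $R=V\setminus(S\cup\{s_1',z\})$.

Every $v\notin S$ has a neighbor in $S$, because $w_v>0$. Let $\tau(v)$ be the least $t$ such that $v$ is adjacent to $s_t$. For $v\in R$, define
$$
\hat w_v=\min\{w_v,\ m-\tau(v)\}.
$$

*Step 2: The projections.* Take
$$
W_1=\{s_1,s_1'\},\qquad W_t=\{s_t,z\}\cup\{v\in R\mid t>m-\hat w_v\}\quad(2\le t\le m).
$$
The set $W_m$ is the final clique, so the depth is $m-1\le r$. A vertex $v\in R$ belongs to exactly $\hat w_v$ of these sets. Each such set $W_t$ has $t>\tau(v)$ and $w_{s_t}=1$.

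Let $D_t=\{v\notin S\cup\{s_1'\}\mid\tau(v)\le t\}$. We claim that $G_t$ is obtained from $G$ by making the vertices of $D_t$ universal.

For $t=1$, this holds because $s_1$ and $s'_1$ are twins. For $t\ge2$, the set $W_t\setminus\{s_t\}$ lies in $D_{t-1}$, so $W_t$ is a clique of $G_{t-1}$. Two non-adjacent vertices of $G_{t-1}$ lie outside $D_{t-1}$. Projecting $W_t$ joins them exactly when one of them is adjacent to $s_t$ in $G$. This proves the claim.

The sets $W_t$ are distinct, and $S$ meets each of them once. So we have a consistent sequence.

*Step 3: The lifting factors.* Put $\lambda_m=1=w_{s_m}$, so that
$$
g_t(x)=\sum_{j=t+1}^m\lambda_j\,(x(W_j)-1).
$$
We show by downward induction that $\lambda_t=w_{s_t}$ for $2\le t\le m-1$.

Let $T$ be a stable set of $G_{t-1}$ missing $W_t$. If $T$ meets $D_{t-1}$, then $T$ is a singleton and $g_t(T)\le0$. Otherwise put $T'=T\setminus\{s_1',s_1,\dots,s_{t-1}\}$. The set $T'\cup\{s_1,\dots,s_{t-1}\}$ is stable in $G$, so the optimality of $S$ gives $w(T')\le\sum_{j\ge t}w_{s_j}$. The coefficients of $g_t$ vanish on $T\setminus T'$ and are at most $w$ on $T'$, since $z\notin T$. Therefore
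$$
g_t(T)\le w(T')-\sum_{j>t}w_{s_j}\le w_{s_t}.
$$

To see that this bound is attained, note that $s'_t\in R$ and $\tau(s'_t)=t$. Moreover $w_{s_t}\le m-t$: either $w_{s_t}=1$, or $w_{s_t}\le\ell\le m-t$. Hence $\hat w_{s'_t}=w_{s_t}$. The set $T=(S\setminus\{s_t\})\cup\{s'_t\}$ lies in $\mathcal F_{t-1}$, misses $W_t$, and has $g_t(T)=w_{s_t}$. Thus $\lambda_t=w_{s_t}$ in both procedures.

With $B=w(S)-w_{s_1}$, we obtain
$$
g_1(x)=\sum_{t=2}^mw_{s_t}x_{s_t}+\sum_{v\in R}\hat w_vx_v+Bx_z-B .
$$
This is at most $w(S)$ on every stable set, and it vanishes on $S\setminus\{s_1\}$. So $0\le\lambda_1\le w(S)$. The cut $g_0(x)\le0$ therefore implies
$$
\sum_{t=2}^mw_{s_t}x_{s_t}+\sum_{v\in R}\hat w_vx_v\le B+\lambda_1\le10\beta. \tag{1}
$$

*Step 4: The remaining weight.* Let $Y=\{v\in R\mid\hat w_v<w_v\}$. For $v\in Y$, we have $m-\tau(v)<w_v\le\ell$. Hence $s_{\tau(v)},\dots,s_m$ all have weight one. Exchanging them for $v$ cannot improve $S$, so
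$$
w_v=m-\tau(v)+1=\hat w_v+1 .
$$
If $u,v\in Y$ were non-adjacent with $\tau(u)\le\tau(v)$, then exchanging $s_{\tau(u)},\dots,s_m$ for $u$ and $v$ would improve $S$. So $Y$ is a clique, and $x(Y)\le1\le2\beta$.

The clique $\{s_1,s_1',z\}$ contributes at most $\beta$ to $c^\top x$. Adding these two bounds to (1) gives $c^\top x\le13\beta$. ∎

Theorem 3 applies to an arbitrary graph $H$ as follows. Form its *double* $G$ by giving every vertex a new twin. Generate cuts for $G$, and delete the terms of the new vertices. The resulting inequalities are valid for $STAB(H)$. A nonnegative point satisfying all of them extends by zeros to a point of the closure of $G$, so they approximate $STAB(H)$ within the factor $13$.

Combining the two constructions gives a bound for intermediate depths.

**Corollary 1.** *Every twin graph satisfies*
$$
\rho_r(G)\le14+\ln^+\frac{\alpha(G)}{r}\quad(r\ge4),\qquad \hat\rho_r(G)\le13+\frac nr\quad(r\ge1).
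$$

*Proof.* A triangle-free twin graph is a disjoint union of edges and has ratio one. So assume that $G$ has a triangle.

Let $x$ be in the relevant closure. As before, assume that twins have equal weights, and put $\beta=\alpha(G,c)$. The set $X=\{v\mid c_v>\beta/r\}$ induces a twin graph with $\alpha(X)<r$. By Lemma 2 and Theorem 3, it contributes at most $13\beta$ to $c^\top x$.

The other vertices contribute at most $n\beta/r$, since $x\le1$. If $r\ge4$ and all sequences are allowed, then they contribute at most $\beta(1+\ln^+(\alpha(G)/r))$, by Theorem 1 and Lemma 3. ∎

## 5. On the Depth Required

We first show that a cut of small depth has few coefficients larger than one.

**Lemma 6.** *Let $G$ have maximum degree $\Delta$, and let $a^\top x\le b$ be a cut of depth $r$.*

1. *If the sequence is consistent, then $a$ has at most $(r+1)(\Delta+1)$ nonzero entries.*
2. *In the strengthened procedure, at most $(r+1)(\Delta+1)$ entries of $a$ exceed one.*
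3. *In the basic procedure, at most $2^r(\Delta+1)$ entries of $a$ exceed one.*

*Proof.* Let $s\le r$ be the largest index with $\mathcal F_s\ne\emptyset$. Intersecting a member of $\mathcal F_s$ with $W_1\cup\dots\cup W_s$ gives a set $P\in\mathcal F_s$ with $|P|\le s$.

Let $T$ be any stable subset of $V\setminus N[P]$. If $P\cup T\in\mathcal F_{t-1}$ and $t\le s$, then $P\cup T$ is stable in $G_{t-1}$, so it meets the clique $W_t$ only in the vertex supplied by $P$. By induction, $P\cup T\in\mathcal F_s$ and $T$ misses $W_1,\dots,W_s$.

Taking for $T$ a single vertex shows that $W_1,\dots,W_s\subseteq N[P]$. Taking a non-adjacent pair shows that $W_{s+1}\setminus N[P]$ is a clique of $G$. Hence $Z=W_1\cup\dots\cup W_{s+1}$ has at most $(r+1)(\Delta+1)$ vertices. If $s=r$, this proves (1).

In the strengthened procedure, $\lambda_t=0$ for $t\ge s+2$, because $\mathcal F_{t-1}$ is empty. Outside $Z$, the vector $a$ therefore agrees with the incidence vector of $W_{r+1}$. This proves (2).

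For (3), we claim that every non-universal vertex $v$ of $G_t$ has degree at most $2^t\Delta$. Since $v$ did not become universal, some $u\in W_t$, possibly $v$ itself, is not a neighbor of $v$ in $G_{t-1}$. Both $u$ and $v$ are non-universal in $G_{t-1}$. Every new neighbor of $v$ is a neighbor of $u$ in $G_{t-1}$, so the claim follows by induction.

If $G_{t-1}$ is not complete, then each of its cliques lies in the closed neighborhood of a non-universal vertex. Thus $|W_t|\le2^{t-1}\Delta+1$. If $G_{t-1}$ is complete, then $\mathcal D_{t-1}=\mathcal D_t$, and $\lambda_t\le0$ by Lemma 1. So the sets $W_t$ with $\lambda_t>0$ cover at most $2^r(\Delta+1)$ vertices, and all other coefficients are at most one. ∎

We now need a graph in which neither small sets nor unit weights give strong inequalities, although some weighted inequality is strong. The construction uses layers of very different sizes. This idea is due to Pyber, Rödl, and Szemerédi [13], and was applied to the Hall ratio in [4, 17]. Here we also need control of the degrees and of all small subgraphs. The proof is in the appendix.

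**Lemma 7.** *There is a constant $L_0$ with the following property. For all integers $L\ge L_0$ and $N\ge d^7$, where $d=2^L$, there is a graph $H$ with at most $dN$ vertices and with weights $c>0$ such that:*

1. *the maximum degree of $H$ is at most $6d^2$;*
2. *every set of at most $N/d^4$ vertices induces a $4$-colorable graph;*
3. *$\alpha(U)\ge|U|\ln d/(24d)$ for all $U\subseteq V(H)$;*
4. *$c(V(H))\ge(L-1)N$ and $\alpha(H,c)\le18N\ln d/d$.*

**Theorem 4.** *There is an absolute constant $\gamma>0$ such that, for all $n\ge2$ and $1\le r\le n$, each of the following holds for some twin graph $G$ with at most $n$ vertices:*

1. *$\rho_r(G)\ge\gamma\ln(n/r)$ for the strengthened procedure;*
2. *$\rho_r(G)\ge\gamma\ln(n/2^r)$ for the basic procedure;*
3. *$\hat\rho_r(G)\ge\gamma\,(n/r)^{1/8}$ for both procedures.*

*Proof.* Put $k=r+1$ in cases (1) and (3), and $k=2^r$ in case (2). Ratios are at least one, so by choosing $\gamma$ small we may assume that $n/k$ exceeds any fixed constant. Let $d=2^L$ be the largest power of two with $2kd^8\le n$, and put $N=kd^7$. Let $G$ be the double of the graph $H$ of Lemma 7, with twins given equal weights.

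The graph $G$ has at most $n$ vertices, and its maximum degree satisfies $k(\Delta+1)\le13kd^2\le N/d^4$. Every set of at most $N/d^4$ vertices of $G$ is $8$-colorable. Also $|U|\le h\,\alpha(U)$ for every $U\subseteq V$, where $h=48d/\ln d\ge8$.

Let $a^\top x\le b$ be a cut of depth at most $r$. Its positive part is also valid, since subsets of stable sets are stable. Put
$$
Z=\{v\mid a_v>1\},\qquad U=\{v\mid a_v=1\}.
$$
By Lemma 6, the set $Z$ is $8$-colorable, so $a(Z)\le8b$. Moreover $|U|\le h\,\alpha(U)\le hb$. As $a$ is integral, the point $\bar x$ with all coordinates $1/(2h)$ satisfies the cut. Thus $\bar x$ lies in the closure, and
$$
\rho_r(G)\ge\frac{c^\top\bar x}{\alpha(G,c)}\ge\frac{(L-1)N/h}{18N\ln d/d}=\frac{L-1}{864}.
$$

For a consistent cut, the whole support is $8$-colorable. The point with all coordinates $1/8$ therefore satisfies every such cut, and
$$
\hat\rho_r(G)\ge\frac{(L-1)N/4}{18N\ln d/d}\ge\frac d{72}.
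$$
All three claims follow from $d>\frac12(n/2k)^{1/8}$. ∎

The point $\bar x$ in this proof also satisfies every rank inequality. Taking $r=1$ gives twin graphs on which the rank inequalities have ratio $\Omega(\log n)$, whereas the cuts of Theorem 3 have ratio at most $13$. By Lemma 3, no larger order of improvement over the rank inequalities is possible.

The graphs constructed in the proof contain triangles. Theorems 1 and 4 and Corollary 1 now give the following.

**Corollary 2.** *Among twin graphs with at most $n$ vertices, the worst ratio of the strengthened procedure at depth $r$ is $\Theta(\log(2n/r))$, uniformly for $4\le r\le n$.*

*For fixed $\varepsilon>0$, among graphs with at most $n$ vertices that contain a triangle, the worst ratio at depth $r$ is $\Theta(\log n)$ in the following ranges:*

- *$4\le r\le n^{1-\varepsilon}$ for the strengthened procedure;*
- *$4\le r\le(1-\varepsilon)\log_2n$ for the basic procedure.*

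## 6. Conclusions

In graphs with a triangle, the procedures of [3] unify all rank facets within depth four. After duplicating vertices, their weighted cuts approximate the whole polytope within a constant factor. For the strengthened procedure, such a guarantee requires linear depth. At small depth, the logarithmic guarantee depends on inconsistent sequences, since consistent ones leave a polynomial gap.

Two questions remain open. The first is whether unrestricted depth gives a constant ratio without twins; Theorem 2 with $r=\lceil\ln n\rceil+3$ gives only $O(\log n)$. The second is whether the lower bound for the basic procedure extends beyond logarithmic depth.

## Appendix A. Proof of Lemma 7

We use two known facts.

- If $X$ is a sum of independent indicator variables with mean at most $\mu$, then $\Pr[X\ge y]\le(e\mu/y)^y$ for all $y>0$.
- A triangle-free graph with $m$ vertices and average degree at most $D$, where $D\ge3$, has a stable set of size at least $m(\ln D-1)/D$ (Shearer [16]).

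Take disjoint sets $V_0,\dots,V_{L-1}$ with $|V_i|=2^iN$, and give the vertices of $V_i$ the weight $2^{-i}$. There are fewer than $dN$ vertices, of total weight $LN$. Join each pair $u,v$ independently with probability
$$
\frac dN\max\{c_u,c_v\}.
$$
We establish four properties of this random graph. Each holds with probability tending to one as $L\to\infty$, uniformly in $N\ge d^7$. Throughout, the number of $m$-sets is at most $(edN/m)^m$.

### A.1. Degrees and Triangles

Every expected degree is at most $d^2$. A given vertex therefore has degree above $6d^2$ with probability at most $2^{-6d^2}$. The expected number of triangles is at most $d^6/6\le N/(6d)$.

Delete all vertices of degree above $6d^2$, and one vertex from each triangle. The expected number of deleted vertices is at most $N/d$. By Markov's inequality, with probability at least $1-1/d$ at most $N$ vertices are deleted.

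The remaining graph is $H$. It is triangle-free, satisfies (1), and has total weight at least $(L-1)N$.

### A.2. Small Sets

Let $m\le N/d^4$. An $m$-set spans at most $m^2d/(2N)$ edges in expectation, so it spans at least $2m$ edges with probability at most $(md/N)^{2m}$. The probability that some $m$-set does so is at most
$$
\Bigl(\frac{edN}{m}\Bigr)^m\Bigl(\frac{md}{N}\Bigr)^{2m}=\Bigl(\frac{ed^3m}{N}\Bigr)^m\le\Bigl(\frac ed\Bigr)^m .
$$
The sum over $m\ge1$ tends to zero. Hence every nonempty subgraph with at most $N/d^4$ vertices has a vertex of degree at most three. Greedy coloring gives (2).

### A.3. Stable Sets in Induced Subgraphs

Call an $m$-set *light* if each of its pairs has edge probability at most $2d/m$. Put $\eta=\min\{1,m/N\}$. A light $m$-set spans at most $dm\eta$ edges in expectation. It therefore spans at least $6dm$ edges with probability at most
$$
(e\eta/6)^{6dm}\le(2^{-6d}\eta)^m .
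$$
Since $\eta N/m\le1$, a union bound over the $m$-sets gives at most $(ed\,2^{-6d})^m$. The sum over $m\ge1$ tends to zero, so we may assume that every light set has average degree at most $12d$.

Let $U\subseteq V(H)$ be nonempty, and let $U'$ consist of its $m=\lceil|U|/2\rceil$ vertices of smallest weight. Let $V_i$ be the first layer meeting $U'$. Then $V_0\cup\dots\cup V_i$ contains $U\setminus U'$ and a vertex of $U'$, hence at least $m$ vertices. So $m<2^{i+1}N$.

Every pair in $U'$ thus has edge probability at most $d/(2^iN)\le2d/m$, which means that $U'$ is light. Shearer's bound with $D=12d$ gives
$$
\alpha(U)\ge\frac{m\ln d}{12d}\ge\frac{|U|\ln d}{24d},
$$
which is (3).

### A.4. Weights of Stable Sets

Call a set $T$ *thick* if, for every $i$, the set $T\cap V_i$ is empty or has at least $|V_i|/d^2$ elements. A nonempty thick set has size $m\ge N/d^2\ge d^5$. Choosing first the sizes of the sets $T\cap V_i$ and then their elements shows that the number of thick $m$-sets is at most
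$$
(m+1)^L(ed^2)^m\le d^{3m}.
$$

Put $\omega=8N\ln d/d$, and let $T$ be a thick $m$-set of weight at least $2\omega+2$. List its vertices by nonincreasing weight, and let $T_1$ be the shortest initial segment of weight at least $\omega$. Then $c(T_1)<\omega+1$.

The set $T_2=T\setminus T_1$ has larger total weight than $T_1$, and none of its vertices is heavier than a vertex of $T_1$. Hence $|T_2|\ge m/2$. The edge probabilities between $T_1$ and $T_2$ sum to
$$
|T_2|\,\frac dN\,c(T_1)\ge4m\ln d .
$$
So $T$ is stable with probability at most $d^{-4m}$. Summing $d^{3m}d^{-4m}$ over $m\ge d^5$ shows that, with probability tending to one, every thick stable set has weight below $2\omega+2$.

Any stable set becomes thick after discarding its vertices in the layers where it has density below $1/d^2$. The discarded weight is at most $LN/d^2\le N/d$. Therefore
$$
\alpha(H,c)\le2\omega+2+\frac Nd\le\frac{18N\ln d}{d},
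$$
which completes (4).

For large $L$, all four properties hold simultaneously with positive probability. ∎
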